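\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\widehat P}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title[Transfer Operators versus Histograms]{Empirical Transfer Operators versus Histograms: Sharp Finite-Sample Bounds}
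\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The invariant density of a noisy map is often estimated by binning one trajectory into $N$ cells, forming a matrix from its $n$ transitions, and taking the stationary vector of that matrix. A recent change detector is built on this vector. We ask how much it can differ from the histogram of the same data.

For every sequence of observations, we bound the difference by the effective resistance between the first and last cells in the network of observed transitions. For every partition of a Markov chain with mixing time $\tau$, we deduce that the expected $\ell^1$ distance is $O(N\tau/n)$, the square of the worst-case sampling error. This order is attained. The stationary vector therefore achieves the minimax rate $\sqrt{N\tau/n}$, with small or zero regularisation, without a lower bound on the cell masses, and without a Markov property for the binned process.

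Outside a rare event the distance is at most $\tau\min\{N,\tau\}/n$ up to logarithms, and this order is also attained. For fixed noisy maps, small regularisation and any $N=o(n)$, the detection score agrees with the histogram score to within $o(n^{-1/2})$ in probability.
\end{abstract}

\maketitle

\section{Introduction}

Finite transition matrices fitted to a time series are used to describe long-term behaviour in dynamical systems, in molecular simulation \cite{prinz}, and in process monitoring. One divides the state space into $N$ cells, counts transitions between them, and normalises the rows. The stationary vector of the resulting matrix $\hP$ then serves as an estimate of the vector $\pi$ of invariant cell masses.

Rajput \cite{rajput} bases a change detector for noisy expanding interval maps on this construction. The matrix is mixed with the uniform matrix, with weight $\rho$, and its stationary vector $\hpi_\rho$ is computed on a baseline segment and on each sliding window. The score is
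\[
S_t=\|\hpi_{t,\rho}-\hpi_{0,\rho}\|_1 .
\]
The same masses can be estimated by the histogram $\hmu$, which ignores the order of the observations. We ask how much the passage through the transition matrix changes the answer. That is, we study
\[
\Delta_\rho=\|\hpi_\rho-\hmu\|_1 .
\]

For one fixed ergodic chain the answer is classical. The row and column sums of the transition counts agree except at the two endpoints of the sample \cite{billingsley}. Hence $\hmu$ is almost stationary, and $\Delta_0=O(1/n)$ as the number $n$ of transitions grows. The constant, however, is a condition number of the random matrix $\hP$, and it has no a priori bound in a finite window. For the sample $1,1,\ldots,1,2,2$, the histogram is concentrated on $1$ and the stationary vector on $2$.

The finite-sample bounds known to us first estimate the matrix and then perturb its stationary vector. The sampling term in \cite{rajput} is at least of order $N/(\rho\pi_{\min}\sqrt n)$, where $\pi_{\min}$ is the smallest cell mass. It is informative only for $n\gg N^4/\rho^2$. Hsu et al.\ \cite{hsu} treat a smoothed matrix for a reversible chain, and obtain intervals whose width involves a condition number and the inverse cell masses. Accurate estimation of every row takes about $N/\pi_{\min}\ge N^2$ observations in the worst case \cite{wk}. All three works assume that the observed labels form a Markov chain, which a binned map generally does not. For the histogram, by contrast, $n\gg N\tau$ observations suffice, where $\tau$ is the mixing time of the underlying system.

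We compare $\hpi_\rho$ with $\hmu$ directly, without estimating the matrix. Our main result is that, for $n\ge16N\tau$ and $0\le\rho\le1/(n\log n)$,
\begin{equation}\label{eq:headline}
\frac{N\tau}{150\,n}\ \le\ \sup\,\E\Delta_\rho\ \le\ K\,\frac{N\tau}{n}.
\end{equation}
Here $K$ is an absolute constant. The supremum runs over all stationary Markov chains with mixing time at most $\tau$ and all partitions into $N$ cells.

In more detail, we prove the following.
\begin{enumerate}
\item For every sequence of labels, the ratios $\hpi_0(i)/\hmu(i)$ satisfy a sharp inequality in terms of a single effective resistance (Theorem~\ref{thm:path}).
\item The upper bound in \eqref{eq:headline} holds, together with a high-probability bound of order $\tau\min\{N,\tau\}/n$ up to logarithms (Theorem~\ref{thm:main}). A version for arbitrary stationary processes has explicit constants.
\item The stationary vector is minimax optimal up to a constant (Corollary~\ref{cor:risk}). The sample size needed for consistency falls from $N^4/\rho^2$ to $N\tau$.
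\item The score $S_t$ is asymptotically equivalent to the histogram score, even when the number of cells grows almost linearly in $n$ (Theorem~\ref{thm:equiv}).
\item Both orders in (2) are attained. There are also processes for which the histogram is consistent and the stationary vector is not (Section~\ref{sec:sharp}).
\end{enumerate}

Several ingredients come from earlier work. A trajectory weighted by its crossing counts is studied as an electrical network in \cite{bgl}, and expansion of traces on random graphs is studied in \cite{fkmp}. The energy computation in Theorem~\ref{thm:path} is of the kind used in \cite{ds,gl} to compare a nonreversible chain with its symmetrisation. Lemma~\ref{lem:delete} combines the leave-one-out bound for leverage scores in \cite{cohen} with the deletion of a time window, used in \cite{pmt} to estimate missing mass. We have not found the comparison \eqref{eq:headline} in the literature.

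Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:finite} proves the upper bounds. Section~\ref{sec:detect} applies them to change detection. Section~\ref{sec:sharp} contains the lower bounds, Section~\ref{sec:alg} the consequences for implementation, and Section~\ref{sec:conc} the remaining questions.

\section{Statistical and Network Preliminaries}\label{sec:prelim}

Throughout, $N,n\ge2$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. For a vector $\mu$ and a function $g$, we write $\mu(g)=\sum_i\mu(i)g(i)$.

\subsection{The binned process}

Let $(X_t)_{t\ge0}$ be a stationary process on a standard Borel space, such as $[0,1]$. Fix a measurable partition $I_1,\ldots,I_N$, and put $Y_t=i$ when $X_t\in I_i$. Write $\pi(i)=\PP(Y_0=i)$, and let $\pi_{\min}$ and $\pi_{\max}$ be the smallest and largest of these masses. We allow $\pi_{\min}=0$.

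Let $\beta(\ell)$ be the absolute regularity coefficient of the labels. It is the supremum over $s$ of the total variation distance between the joint law of $(Y_t)_{t\le s}$ and $(Y_t)_{t\ge s+\ell}$ and the product of their laws.

\subsection{The stationary vector and the histogram}

We observe $Y_0,\ldots,Y_n$, so that $n$ counts transitions. Set
\[
C_{ij}=\#\{t<n:Y_t=i,\ Y_{t+1}=j\},\qquad C_i=\sum_jC_{ij},\qquad \hmu(i)=\frac{C_i}{n}.
\]
As in \cite{rajput}, let $\hP(i,j)=C_{ij}/C_i$ if $C_i>0$, and $\hP(i,j)=1/N$ otherwise. With $u$ the uniform probability vector and $0\le\rho\le1$, define the probability vector $\hpi_\rho$ by
\begin{equation}\label{eq:stat}
\hpi_\rho=(1-\rho)\hpi_\rho\hP+\rho u .
\end{equation}
We abbreviate $\hpi_0$ to $\hpi$.

\begin{remark}
The solution is unique even for $\rho=0$. The label $Y_n$ can be reached from every visited label by following the sample, and from every other label through its uniform row. Thus $\hP$ has exactly one closed class.
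\end{remark}

\subsection{The network of observed transitions}

For a finite set $J$ of times, place a unit resistor between $Y_t$ and $Y_{t+1}$ for each $t\in J$. The energy of a function $g$ on the labels is
\[
\cD_J(g)=\sum_{t\in J}\bigl(g(Y_{t+1})-g(Y_t)\bigr)^2 .
\]
The effective resistance $R_J(i,j)$ is the least constant such that
\begin{equation}\label{eq:res}
(g(i)-g(j))^2\le R_J(i,j)\,\cD_J(g)\qquad\text{for all }g,
\end{equation}
and it is infinite if no such constant exists. It decreases as $J$ grows. We use two standard facts \cite{lp}: $R_J$ satisfies the triangle inequality, and Foster's theorem, applied to each component, gives
\begin{equation}\label{eq:foster}
\sum_{t\in J}R_J(Y_t,Y_{t+1})\le N-1 .
\end{equation}
Put $\theta(x)=x/(1+x)$, with $\theta(\infty)=1$. Then $d_J=\theta\circ R_J$ is a metric bounded by $1$. For any pseudometric $d$ on the labels, write
\[
\bar d=\sum_{i,j}\pi(i)\pi(j)d(i,j).
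\]

Let $\cV=\{Y_0,\ldots,Y_n\}$ and $V=|\cV|$. For a set $A$ of labels, let $B(A)$ count the times $t<n$ at which exactly one of $Y_t,Y_{t+1}$ lies in $A$. Our bounds depend on two statistics of the sample:
\[
R=R_{[0,n)}(Y_0,Y_n),\qquad
\Lambda=\max\Bigl\{\frac{n\hmu(A)}{B(A)}:\ \emptyset\ne A\subset\cV,\ \hmu(A)\le\tfrac12\Bigr\},
\]
with $\Lambda=0$ if $V=1$. The first is the resistance between the endpoints. The second is, within a factor of two, the longest mean sojourn in a set that holds at most half of the sample.

\section{Finite-Sample Comparison with the Histogram}\label{sec:finite}

We first bound $\Delta_\rho$ deterministically in terms of $R$ and $\Lambda$. We then estimate these two statistics.

\subsection{Assumptions}

Apart from stationarity, we use only the following hypothesis.

\begin{assumption}[Mixing of the underlying system]\label{ass:mix}
The process $(X_t)$ is a stationary Markov chain with kernel $P$, and $\tau\ge1$ is an integer such that
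\[
\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{\mathrm{TV}}\le\tfrac12\qquad\text{for all }x,x'.
\]
\end{assumption}

This is what we mean by mixing time at most $\tau$. If $\nu$ is the law of $X_0$, submultiplicativity gives
\begin{equation}\label{eq:mix}
\|P^t(x,\cdot)-\nu\|_{\mathrm{TV}}\le2^{-\lfloor t/\tau\rfloor},\qquad \beta(t)\le2^{-\lfloor t/\tau\rfloor}.
\end{equation}

\begin{remark}\label{rem:maps}
Let $X_{t+1}=T(X_t)+\delta\xi_t\pmod 1$, where $T$ is measurable, $\delta>0$, and the $\xi_t$ are independent standard Gaussians. This includes the noisy beta maps of \cite{rajput}. The transition density is bounded below, so Assumption~\ref{ass:mix} holds with $\tau$ depending only on $\delta$. The invariant density is smooth, so $N\pi_{\max}$ is bounded for equal cells.

Expansion makes $\tau$ small. For the doubling map, $X_t$ given $X_0$ is a wrapped Gaussian with variance parameter $\delta^2(4^t-1)/3$. Hence $\tau=O(\log(1/\delta))$ as $\delta\to0$.
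\end{remark}

We record the standard estimate for the histogram.

\begin{lemma}\label{lem:hist}
Under Assumption~\ref{ass:mix}, $\E\|\hmu-\pi\|_1\le2\sqrt{N\tau/n}$, and for $s>0$,
\[
\PP\bigl(\|\hmu-\pi\|_1>2\sqrt{N\tau/n}+s\bigr)\le2e^{-cns^2/\tau}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mix}, $\operatorname{Var}C_i\le2n\pi(i)\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=4n\tau\pi(i)$. Cauchy--Schwarz gives the first claim. The second follows from the bounded-differences inequality for Markov chains \cite[Section~2]{paulin}. It states that a function of $n$ consecutive states, which changes by at most $2/n$ when one state is altered, deviates from its mean by more than $s$ with probability at most $2e^{-cns^2/\tau}$.
\end{proof}

\subsection{Pathwise comparison}

The two results of this subsection hold for every sequence of labels.

\begin{theorem}\label{thm:path}
If $R<1$, then $\cV$ is a closed irreducible class of $\hP$, $\hmu>0$ on $\cV$, and $f=\hpi/\hmu$ satisfies
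\begin{equation}\label{eq:harnack}
\frac{\max_\cV f}{\min_\cV f}=\frac{f(Y_n)}{f(Y_0)}\le\frac{1+R}{1-R}.
\end{equation}
In all cases, $\Delta_0\le2\min\{R,1\}\le4\theta(R)$.
\end{theorem}

\begin{proof}
Write $a=Y_0$ and $b=Y_n$, and suppose that $R<1$. Let $F$ consist of $b$ and all labels reachable from it by observed transitions. The sample never leaves $F$ after entering it. If $a\notin F$, then $\one_F$ has energy $1$, and \eqref{eq:res} gives $R\ge1$. Hence $a\in F$.

Every visited label lies on the observed path from $a$ to $b$. So $\cV$ is strongly connected, and $C_i\ge1$ on $\cV$. In particular, $\hpi$ is supported on $\cV$ and is positive there.

Stationarity reads $\sum_if(i)C_{ij}=f(j)C_j$. Since $\sum_iC_{ij}=C_j+\one_{\{j=b\}}-\one_{\{j=a\}}$, we obtain
\begin{equation}\label{eq:harm}
\sum_iC_{ij}\bigl(f(j)-f(i)\bigr)=f(j)\bigl(\one_{\{j=b\}}-\one_{\{j=a\}}\bigr).
\end{equation}
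If $j\ne b$ maximises $f$, the terms on the left are nonnegative and the right side is nonpositive. All predecessors of $j$ then maximise $f$ as well. By strong connectivity, $b$ is a maximiser. In the same way, $a$ is a minimiser.

Multiply \eqref{eq:harm} by $2f(j)$ and sum over $j$. The identity $2y(y-x)=(y-x)^2+y^2-x^2$ shows that the left side becomes $\cD_{[0,n)}(f)+f(b)^2-f(a)^2$. Therefore
\[
\cD_{[0,n)}(f)=f(b)^2-f(a)^2 .
\]
Now \eqref{eq:res} gives $f(b)-f(a)\le R\,(f(b)+f(a))$, which is \eqref{eq:harnack}.

Finally, let $s$ and $s'$ be the masses of $\{f>1\}$ under $\hmu$ and $\hpi$. By \eqref{eq:harnack}, we have $(1-R)s'(1-s)\le(1+R)s(1-s')$. Thus
\[
\tfrac12\Delta_0=s'-s\le R\,[s'(1-s)+s(1-s')]\le R .
\]
For $R\ge1$ we use $\Delta_0\le2$.
\end{proof}

\begin{remark}
Equality holds in \eqref{eq:harnack} for every sequence on two labels with $2k+1\ge3$ switches. In that case $R=1/(2k+1)$ and the ratio is $(k+1)/k$.
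\end{remark}

Once $R$ is bounded away from $1$, we can control the condition number of $\hP$.

\begin{proposition}\label{prop:cond}
Suppose that $R\le1/2$, and put $\kappa=K\Lambda\min\{V,\Lambda\log(2n)\}$. Then, for all $0\le\rho\le1$,
\[
\Delta_0\le\frac\kappa n,\qquad \|\hpi_\rho-\hpi\|_1\le\rho\Bigl(\kappa+\frac{4N}{V}\Bigr).
\]
\end{proposition}

\begin{proof}
Theorem~\ref{thm:path} and $\hmu(f)=1$ give $1/3\le f\le3$. For a nonempty proper subset $A$ of $\cV$, put $A^c=\cV\setminus A$. Let
\[
Q(A)=\frac1n\sum_{i\in A,\,j\in A^c}f(i)C_{ij}
\]
be the stationary flow out of $A$. Since $Q(A)=Q(A^c)$, we have $Q(A)\ge B(A)/(6n)$. Hence
\begin{equation}\label{eq:bottle}
\min\{\hpi(A),\hpi(A^c)\}\le3\min\{\hmu(A),\hmu(A^c)\}\le18\Lambda\,Q(A).
\end{equation}

Fix $\phi$ with $|\phi|\le1$, and put $\psi=\phi-\hpi(\phi)$. The stationary vector is unique, so $g-\hP g=\psi$ has a solution on $\{1,\ldots,N\}$. We claim that the oscillation of $g$ on $\cV$ is at most $\kappa$. We may assume $V\ge2$.

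Let $s<s'$ be consecutive values of $g$ on $\cV$. Put $A=\{i\in\cV:g(i)\ge s'\}$ and $v=(g-s)_+$. On $A$ we have $\psi\ge v-\hP v$. Moreover, $v=0$ on $A^c$ and $\hpi(v-\hP v)=0$. Consequently,
\[
\hpi(\psi\one_A)\ge\sum_{i\in A^c}\hpi(i)\,\hP v(i)\ge(s'-s)\,Q(A).
\]
Since $|\psi|\le2$ and $\hpi(\psi)=0$, the left side is at most $2\min\{\hpi(A),\hpi(A^c)\}$. By \eqref{eq:bottle}, $s'-s\le36\Lambda$. The oscillation is therefore at most $36\Lambda V$.

For the other bound we use \cite[Theorem~17.10]{lpw}. A lazy irreducible chain, reversible or not, with bottleneck ratio $\Phi$ and least stationary mass $m$, has mixing time at most $K\Phi^{-2}\log(4/m)$. The chain $P'=(\mathrm{Id}+\hP)/2$ on $\cV$ has $\Phi\ge1/(36\Lambda)$ and $m\ge1/(3n)$. On $\cV$, the function $g$ differs by a constant from $\frac12\sum_{k\ge0}(P')^k\psi$. This sum is bounded by a constant times the mixing time of $P'$, and hence by $K\Lambda^2\log(2n)$. The claim follows.

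By telescoping,
\[
(\hmu-\hpi)(\phi)=\hmu(g-\hP g)=\frac{g(Y_0)-g(Y_n)}n\le\frac\kappa n .
\]

For $i\notin\cV$ we have $g(i)=u(g)+\psi(i)$. Summing over these $i$ gives
\[
Vu(g)=\sum_{i\in\cV}g(i)+\sum_{i\notin\cV}\psi(i).
\]
Each value of $g$ outside $\cV$ is thus within $2(N-V)/V+2=2N/V$ of the average of $g$ over $\cV$. So the oscillation of $g$ on all labels is at most $\kappa+4N/V$. By \eqref{eq:stat},
\[
(\hpi_\rho-\hpi)(\phi)=\hpi_\rho(g-\hP g)=\rho\,(u-\hpi_\rho\hP)(g)\le\rho\,(\kappa+4N/V).
\]
Taking the supremum over $\phi$ proves both statements.
\end{proof}

\subsection{Resistance between the endpoints}

By \eqref{eq:foster}, an observed transition has resistance less than $N/n$ on average. The next lemma transfers this estimate to a fresh piece of trajectory.

\begin{lemma}\label{lem:delete}
Let $(Y_t)$ be stationary, and let $(Y'_t)$ be an independent copy. If $k,\ell\ge1$ are integers and $J$ is an interval of at least $3k\ell$ times, then
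\[
\E\,\theta\Bigl(\sum_{t<\ell}R_J(Y'_t,Y'_{t+1})\Bigr)\le\frac{N-1}k+3\beta(\ell).
\]
\end{lemma}

\begin{proof}
For $H\subset J$, put $\sigma_H=\sum_{t\in H}R_J(Y_t,Y_{t+1})$. We first show that
\begin{equation}\label{eq:lev}
\theta\Bigl(\sum_{t\in H}R_{J\setminus H}(Y_t,Y_{t+1})\Bigr)\le\sigma_H .
\end{equation}
We may assume $\sigma_H<1$. By \eqref{eq:res}, $\cD_H\le\sigma_H\cD_J$, so $\cD_{J\setminus H}\ge(1-\sigma_H)\cD_J$. Hence $R_{J\setminus H}\le R_J/(1-\sigma_H)$. The sum in \eqref{eq:lev} is then at most $\sigma_H/(1-\sigma_H)=\theta^{-1}(\sigma_H)$, as required.

Now take $H=[s,s+3\ell)$. The function $R_{J\setminus H}$ is determined by $U=(Y_t)_{t\le s}$ and $U'=(Y_t)_{t\ge s+3\ell}$. Let $W=(Y_{s+\ell},\ldots,Y_{s+2\ell})$. The law of $(U,W,U')$ is within $2\beta(\ell)$ of the product of its three marginals. The law of $(U,U')$ is within $\beta(\ell)$ of the product of its two marginals. Replacing $W$ by an independent copy therefore changes the joint law by at most $3\beta(\ell)$.

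Since $R_J\le R_{J\setminus H}$, it follows from \eqref{eq:lev} that the expectation in the lemma is at most $\E\sigma_H+3\beta(\ell)$. Average over $k$ disjoint intervals $H$ and apply \eqref{eq:foster}.
\end{proof}

Conversely, a mixing trajectory must travel in any metric in which typical labels are far apart.

\begin{lemma}\label{lem:travel}
Suppose Assumption~\ref{ass:mix} holds. Let $d$ be a fixed pseudometric on the labels with values in $[0,1]$, let $r\ge1$ be an integer, and put $Z=\sum_{j<r}d(Y_{j\tau},Y_{(j+1)\tau})$. Then
\[
\E\,\theta(Z)\ge\theta(r\bar d/24).
\]
\end{lemma}

\begin{proof}
Let $z_j$ be the $j$th term of $Z$, and put $\eta=\E z_j$. Start two copies of the chain from independent stationary states. Couple them so that, given these states, they agree at time $\tau$ with probability at least $1/2$. When they agree,
\[
d(Y_0,Y'_0)\le d(Y_0,Y_\tau)+d(Y'_0,Y'_\tau).
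\]
Taking expectations gives $\bar d\le4\eta$.

For $k>j$, \eqref{eq:mix} gives $\E[z_k\mid X_0,\ldots,X_{(j+1)\tau}]\le\eta+2^{-(k-j-1)}$. With $m=\E Z=r\eta$, we obtain $\E Z^2\le m^2+5m$. By Cauchy--Schwarz,
\[
m^2\le\E\,\theta(Z)\cdot\E[Z(1+Z)]\le\E\,\theta(Z)\,(m^2+6m).
\]
Thus $\E\,\theta(Z)\ge\theta(m/6)\ge\theta(r\bar d/24)$.
\end{proof}

\begin{proposition}\label{prop:R}
\leavevmode
\begin{enumerate}
\item[(i)] For every stationary process and every integer $\ell\ge1$,
\[
\E\,\theta(R)\le3(N+1)\ell/n+6\beta(\ell).
\]
\item[(ii)] Under Assumption~\ref{ass:mix}, $\E\,\theta(R)\le KN\tau/n$.
\item[(iii)] Under Assumption~\ref{ass:mix},
\[
\PP(R>1/2)\le p_n:=K\min\bigl\{N\tau/n,\ Ne^{-cn\pi_{\min}/\tau}\bigr\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume $n>3(N+1)\ell$. For any $J\subset[\ell,n-\ell)$, the metric $d_J$ depends only on $Y_\ell,\ldots,Y_{n-\ell}$. Hence
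\begin{equation}\label{eq:ends}
\E\,\theta(R)\le\E\,d_J(Y_0,Y_n)\le\E\,\bar d_J+2\beta(\ell).
\end{equation}
Take $J=[\ell,n-\ell)$ and $k=\lfloor(n-2\ell)/(3\ell)\rfloor$. The triangle inequality and Lemma~\ref{lem:delete} give
\[
\E\,\bar d_J\le\E\,d_J(Y'_0,Y'_\ell)+\beta(\ell)\le\frac{N-1}k+4\beta(\ell).
\]
Since $k\ge N$ and $k+2\ge n/(3\ell)$, we have
\[
\frac{N-1}k\le\frac{N+1}{k+2}\le\frac{3(N+1)\ell}n .
\]

(ii) Part (i) would lose a logarithm here. We avoid this by using two separated parts of the sample. Put $x=n/(N\tau)$, which we may assume to be larger than a suitable absolute constant. Let
\[
r=\lceil\sqrt x\,\rceil,\qquad q=\lfloor n/5\rfloor,\qquad J_1=[q,2q),\qquad J_2=[3q,4q).
\]
Apply Lemma~\ref{lem:delete} to $J_i$, with $\ell=r\tau$ and $k=\lfloor q/(3\ell)\rfloor\ge cNr$. Its right side is at most $K/r$. The sum on its left side is at least $\sum_{j<r}d_{J_i}(Y'_{j\tau},Y'_{(j+1)\tau})$. Lemma~\ref{lem:travel}, applied to $Y'$ conditionally on $Y$, therefore gives $\E\,\theta(r\bar d_{J_i}/24)\le K/r$. Since $\theta(y/24)\ge\min\{y,1\}/25$,
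\[
\E\min\{\bar d_{J_i},1/r\}\le K/r^2,\qquad \PP(\bar d_{J_i}>1/r)\le K/r .
\]
By monotonicity,
\[
\bar d_{J_1\cup J_2}\le\min\{\bar d_{J_1},1/r\}+\one\{\bar d_{J_1}>1/r,\ \bar d_{J_2}>1/r\}.
\]
The two events in the indicator depend on parts of the sample at distance $q$. Hence $\E\,\bar d_{J_1\cup J_2}\le K/r^2+\beta(q)$. Now \eqref{eq:ends}, with $q$ in place of $\ell$, gives $\E\,\theta(R)\le K/x+3\beta(q)$. Finally, $\beta(q)\le K\tau/n$ by \eqref{eq:mix}.

(iii) The first bound follows from (ii) and Markov's inequality. For the second, put $z=n\pi_{\min}/\tau$. We may assume $z\ge K_1\log N$ for a large absolute constant $K_1$, since otherwise the bound is trivial for $c\le1/K_1$.

Let $A$ be nonempty with $\pi(A)\le1/2$. Apply Lemma~\ref{lem:travel} with $d(i,j)=|\one_A(i)-\one_A(j)|$ and $r=\lceil72/\pi(A)\rceil$. Since $\bar d\ge\pi(A)$, the stationary process enters or leaves $A$ within $r\tau$ steps with probability at least $3/4$. From an arbitrary state, it does so within $(r+1)\tau$ steps with probability at least $1/4$.

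Thus $B(A)$ dominates a binomial variable with $\lfloor n/((r+1)\tau)\rfloor$ trials and success probability $1/4$. Since $\pi(A)\ge|A|\pi_{\min}$, Chernoff's bound gives an absolute $c_1>0$ such that
\[
\PP\bigl(B(A)<c_1z|A|\bigr)\le e^{-c_1z|A|}.
\]
The sum over all such $A$ is at most $\sum_{k\ge1}(Ne^{-c_1z})^k\le2Ne^{-c_1z}$. Outside these events, every set $A$ satisfies $B(A)\ge c_1z\min\{|A|,N-|A|\}$.

Given $g$, order the labels by increasing value. Let $A_k$ consist of the first $k$ labels, and let $\gamma_k$ be the gap between the $k$th and the next value. Then $\cD_{[0,n)}(g)\ge\sum_{k<N}\gamma_k^2B(A_k)$. Cauchy--Schwarz, applied to $\sum_k\gamma_k$, yields
\[
R\le\sum_{k=1}^{N-1}\frac1{B(A_k)}\le\frac{2(1+\log N)}{c_1z}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Sojourn times}

A union bound over all sets of labels would put a factor $N$ into the bound for $\Lambda$. Instead, we describe a set with few crossings by the times at which a distant part of the sample enters and leaves it.

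\begin{lemma}\label{lem:sojourn}
Suppose Assumption~\ref{ass:mix} holds, $0<\alpha\le1/2$, and $n\ge K\tau(N+\log(1/\alpha))$. With probability at least $1-\alpha$,
\[
\Lambda\le K\tau\log(n/\alpha)\qquad\text{and}\qquad V\ge\frac1{2\pi_{\max}} .
\]
\end{lemma}

\begin{proof}
Cut $[0,n)$ into consecutive intervals $J_1,\ldots,J_4$, each of length at least $n/5$. Let $k'$ be the index with $|k-k'|=2$, and let $U_k$ be the set of labels not seen during $J_k$.

Let $G$ be the event that the histogram of each interval is within $1/8$ of $\pi$ in total variation. Lemma~\ref{lem:hist} gives $\PP(G^c)\le\alpha/3$. On $G$ we have $\|\hmu-\pi\|_{\mathrm{TV}}\le1/8$ and $\pi(U_k)\le1/8$. In particular $\pi(\cV)\ge7/8$, which gives the bound on $V$.

Fix a set $A'$ of labels with $\pi(A')\le3/4$. From any state, the label at a given time at least $3\tau$ steps later lies in $A'$ with probability at most $7/8$. Any set $F$ of times has at least $|F|/(3\tau)$ elements in one residue class modulo $3\tau$. Therefore
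\begin{equation}\label{eq:stay}
\PP(Y_t\in A'\text{ for all }t\in F)\le(7/8)^{|F|/(3\tau)}.
\end{equation}

Call a subset of $[0,n)$ \emph{$m$-simple} if it is a union of at most $m$ intervals. There are at most $n^{2m}$ such sets. Put $M=K\tau\log(n/\alpha)$. Let $E_k$ be the event that, for some $m\ge1$, there are $m$-simple sets $F\subset J_k$ and $F'\subset J_{k'}$ with the following properties: $|F|\ge mM/4$, and the set
\[
A'=\{Y_t:t\in F'\}\cup U_{k'}
\]
has $\pi(A')\le3/4$ and contains $Y_t$ for all $t\in F$.

For given $F'$, the set $A'$ is determined by the labels in $J_{k'}$. We may treat those labels as independent of the labels in $J_k$, at a total cost of $\beta(\lfloor n/5\rfloor)$. Then \eqref{eq:stay} gives, for $K$ large,
\[
\PP(E_k)\le\beta(\lfloor n/5\rfloor)+\sum_{m\ge1}n^{4m}(7/8)^{mM/(12\tau)}\le\frac\alpha6 .
\]

It remains to show that $G\cap\{\Lambda>M\}\subset\bigcup_kE_k$. On the former event, choose $A\subset\cV$ with $\hmu(A)\le1/2$ and $n\hmu(A)>mM$, where $m=B(A)\ge1$. Every maximal sojourn in $A$ begins or ends with a crossing. So $\{t<n:Y_t\in A\}$ is $m$-simple, and some $J_k$ contains at least $mM/4$ of its elements. Let $F$ and $F'$ be its intersections with $J_k$ and $J_{k'}$. Then $A'=A\cup U_{k'}$, and $\pi(A')\le\frac12+\frac18+\frac18=\frac34$. Thus $E_k$ occurs.
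\end{proof}

\subsection{The comparison theorem}

\begin{theorem}\label{thm:main}
For every stationary process and every integer $\ell\ge1$,
\begin{equation}\label{eq:general}
\E\Delta_0\le\frac{12(N+1)\ell}n+24\beta(\ell).
\end{equation}
Under Assumption~\ref{ass:mix}, the following also hold.
\begin{enumerate}
\item[(a)] For every $0\le\rho\le1$,
\[
\E\Delta_\rho\le KN\tau\Bigl(\frac1n+\rho\log n\Bigr).
\]
\item[(b)] Let $0<\alpha\le1/2$, $n\ge K\tau(N+\log(1/\alpha))$, and $L=\log(n/\alpha)$. With probability at least $1-\alpha-p_n$, simultaneously for all $0\le\rho\le1$,
\[
\Delta_\rho\le K\tau L\min\{N,\tau L^2\}\Bigl(\frac1n+\rho\Bigr)+8\rho N\pi_{\max}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:path} and Proposition~\ref{prop:R}(i) give \eqref{eq:general}. Part (b) follows by inserting Proposition~\ref{prop:R}(iii) and Lemma~\ref{lem:sojourn} into Proposition~\ref{prop:cond}.

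For (a), we may assume that $n/(N\tau)$ is large. Theorem~\ref{thm:path} and Proposition~\ref{prop:R}(ii) give $\E\Delta_0\le KN\tau/n$. Lemma~\ref{lem:sojourn} applies with $\alpha=\tau/n$. Hence Proposition~\ref{prop:cond} gives $\|\hpi_\rho-\hpi\|_1\le K\rho N\tau\log n$ outside an event of probability at most $KN\tau/n$. On that event the distance is at most $2$.
\end{proof}

\begin{remark}
The bound \eqref{eq:general} does not require noise. For the doubling map with Lebesgue measure and $N=2^k$ equal cells, a label is a block of $k$ binary digits. So $\beta(k)=0$, and $\E\Delta_0\le12(N+1)(\log_2N)/n$.
\end{remark}

For $0<\alpha\le1/2$, define the error radius
\[
r_n(\alpha)=K\sqrt{\frac{\tau(N+\log(1/\alpha))}n}+KN\tau\Bigl(\frac1n+\rho\Bigr)\log\frac n\alpha .
\]

\begin{corollary}\label{cor:risk}
Under Assumption~\ref{ass:mix},
\[
\PP\bigl(\|\hpi_\rho-\pi\|_1>r_n(\alpha)\bigr)\le\alpha+p_n .
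\]
If $0\le\rho\le1/(\sqrt{nN\tau}\,\log n)$, then $\E\|\hpi_\rho-\pi\|_1\le K\sqrt{N\tau/n}$.
\end{corollary}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:hist} and Theorem~\ref{thm:main}(b), each with failure probability $\alpha/2$. If the condition on $n$ in (b) fails, then $r_n(\alpha)\ge2$ for $K$ large. The second claim follows from Lemma~\ref{lem:hist} and Theorem~\ref{thm:main}(a) when $n\ge N\tau$, and is trivial otherwise.
\end{proof}

For equal cells in $[0,1]$ and an invariant density $h$ of bounded variation, passing to the piecewise-constant density adds an $L^1$ error of at most $\operatorname{var}(h)/N$. Taking $N$ of order $(n/\tau)^{1/3}$ gives an expected $L^1$ error of order $(\tau/n)^{1/3}$.

\section{Change Detection via the Two Scores}\label{sec:detect}

Let the baseline contain $n_0$ transitions and the window at time $t$ contain $n_t$. Each is a stationary segment of a regime satisfying Assumption~\ref{ass:mix}, with a common $\tau$. The two segments may depend on each other. Denote their cell masses by $\pi_0$ and $\pi_t$, and their histograms by $\hmu_0$ and $\hmu_t$. We compare
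\[
S_t=\|\hpi_{t,\rho}-\hpi_{0,\rho}\|_1\qquad\text{and}\qquad H_t=\|\hmu_t-\hmu_0\|_1 .
\]

\subsection{False alarms and detection}

We first insert the new radius into the threshold argument of \cite{rajput}. Each $p_n$ below is evaluated in the regime of its segment.

\begin{theorem}\label{thm:detect}
Put $\lambda_t=r_{n_0}(\alpha)+r_{n_t}(\alpha)$ and $q_t=2\alpha+p_{n_0}+p_{n_t}$. If $\pi_t=\pi_0$, then $\PP(S_t>\lambda_t)\le q_t$. If $\|\pi_t-\pi_0\|_1>2\lambda_t$, then $\PP(S_t>\lambda_t)\ge1-q_t$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:risk} and the triangle inequality, $S_t$ is within $\lambda_t$ of $\|\pi_t-\pi_0\|_1$ with probability at least $1-q_t$.
\end{proof}

Over finitely many unchanged windows, the probability of any false alarm is at most $\sum_tq_t$. If the cell masses are of order $1/N$, then $p_n/N$ is exponentially small in $n/(N\tau)$.

\subsection{Asymptotic equivalence}

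\begin{theorem}\label{thm:equiv}
Let $n\to\infty$, with $n_0$ and $n_t$ of order $n$. The partition, the regimes and $\rho$ may depend on $n$. Suppose that $N\pi_{\max}$ is bounded in both regimes, and that
\[
N\tau=o(n),\qquad \tau^2\Bigl(\frac1n+\rho\Bigr)\log^3n=o(n^{-1/2}).
\]
Then $\sqrt n\,(S_t-H_t)\to0$ in probability.
\end{theorem}

\begin{proof}
The difference $|S_t-H_t|$ is at most the sum of the values of $\Delta_\rho$ for the two segments. Apply Theorem~\ref{thm:main}(b) to each, with $\alpha=\tau/n$. Its condition on the sample size holds eventually, the failure probabilities tend to zero, and the bound is $o(n^{-1/2})$.
\end{proof}

For two fixed maps as in Remark~\ref{rem:maps} and equal cells, the theorem covers every $N=o(n)$ and every $\rho=o(n^{-1/2}\log^{-3}n)$. Any limit law for one score on the scale $n^{-1/2}$ or a coarser scale, with any centring, is then a limit law for the other.

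\section{Sharpness and Interpretation}\label{sec:sharp}

The two orders in Theorem~\ref{thm:main} have different causes. In this section put $p=1-2^{-1/\tau}$, so that
\[
(1-p)^\tau=\frac12,\qquad \frac1{2\tau}\le p\le\min\Bigl\{\frac12,\frac{\log2}\tau\Bigr\}.
\]

\subsection{A window that ends in a new cell}

Consider the chain on $\{1,\ldots,N\}$ that redraws its state from $\pi$ with probability $p$ and otherwise stays put. It is reversible and satisfies Assumption~\ref{ass:mix}. Such chains are standard hard examples in missing-mass estimation; see \cite{pmt}.

\begin{proposition}\label{prop:trap}
Let $n\ge16N\tau$, and take $\pi(i)=\tau/(2n)$ for all $i\ge2$. With probability at least $N\tau/(50n)$,
\[
\Delta_\rho\ge\tfrac13\qquad\text{and}\qquad\|\hpi_\rho-\pi\|_1\ge\tfrac13
\]
for all $0\le\rho\le1/n$. If $N=2$, this holds for all $0\le\rho\le1$.
\end{proposition}

\begin{proof}
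By reversibility, we may generate the chain backwards from time $n$. With probability at least $N\tau/(4n)$, the label $i=Y_n$ differs from $1$. The first redraw occurs at one of the backward steps $2,\ldots,\tau+1$ with probability $(1-p)/2\ge1/4$. It produces $1$ with probability at least $31/32$.

Given these events, a later redraw produces $i$ with probability at most $np\,\pi(i)<0.35$. Each remaining label differs from $1$ with probability at most $1/32$, so more than $n/8$ of them do so with probability at most $1/4$. With probability at least
\[
\frac{N\tau}{4n}\cdot\frac14\cdot\frac{31}{32}\cdot0.4\ge\frac{N\tau}{50n},
\]
we therefore have
\[
\hP(i,i)=1,\qquad\hP(1,i)\ge\frac1n,\qquad\hmu(i)\le\frac1{32},\qquad\hmu(1)\ge\frac{27}{32}.
\]

On this event $\hpi$ is the point mass at $i$. For $\rho>0$, \eqref{eq:stat} gives
\[
\rho\,\hpi_\rho(i)\ge\frac{1-\rho}n\,\hpi_\rho(1)+\frac\rho N .
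\]
If $\rho\le1/n$ or $N=2$, it follows that $\hpi_\rho(i)\ge\hpi_\rho(1)/2$. Thus $\phi=\one_{\{i\}}-\frac12\one_{\{1\}}$ has $\hpi_\rho(\phi)\ge0$, whereas $\hmu(\phi)$ and $\pi(\phi)$ are both below $-1/3$.
\end{proof}

Together with Theorem~\ref{thm:main}(a), this proves \eqref{eq:headline}. The case $N=2$ also shows that, without a lower bound on the cell masses, no choice of $\rho$ gives $\hpi_\rho$ the exponential tail that the histogram has.

\begin{remark}
The same chain, with arbitrary $\pi$, shows that the rate in Corollary~\ref{cor:risk} is minimax. For $n\ge N\tau$, with probability at least $1/2$ the sample is built from at most $4n/\tau$ independent draws from $\pi$. The redraw times are independent of the draws, and their law does not depend on $\pi$. The minimax $\ell^1$ risk from $m\ge N$ independent draws is at least $c\sqrt{N/m}$; see \cite{hjw}. Every estimator therefore has worst-case risk at least $c\sqrt{N\tau/n}$.
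\end{remark}

\subsection{A signal that retraces its path}

The preceding event is rare. The next example has a discrepancy of the order in Theorem~\ref{thm:main}(b), apart from logarithms, with probability bounded below.

\begin{proposition}\label{prop:sweep}
For all $N,\tau\ge2$ there are a chain satisfying Assumption~\ref{ass:mix} and a partition into at most $N$ cells such that, for all $n\ge K\tau$,
\[
\PP\Bigl(\Delta_0\ge c\min\Bigl\{1,\frac{\tau\min\{N,\tau\}}n\Bigr\}\Bigr)\ge c .
\]
\end{proposition}

\begin{proof}
Put $M=\min\{N-1,\lfloor\tau/2\rfloor\}$, $w=\lfloor\tau/(2M)\rfloor$ and $D=2Mw$. Then $M\ge\min\{N,\tau\}/3$ and $\tau/2\le D\le\tau$.

The chain has states $0,\ldots,D$. From $0$ it moves to $1$ with probability $p$, and otherwise stays. It then sweeps through $1,\ldots,D$ deterministically and returns to $0$. Since $P^\tau(x,\{0\})\ge1/2$ for all $x$, Assumption~\ref{ass:mix} holds. Give state $0$ the label $0$. Let the sweep read
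\[
1,2,\ldots,M,M,\ldots,2,1,
\]
with each entry repeated $w$ times.

Let $A$ be the set of labels $j\ge M/2$. We have $\pi(0)=1/(1+pD)\in[1/2,4/5]$, and the other labels have equal masses. Hence $\pi(A)\ge1/10$. Apply \eqref{eq:mix}, and Lemma~\ref{lem:hist} for the partition into $\{0\}$, $A$ and the rest. For $n\ge K\tau$, with probability at least $1/40$,
\[
Y_0=0,\qquad Y_n\in A,\qquad\hmu(0)\ge\tfrac14,\qquad\hmu(A)\ge\tfrac1{20}.
\]

On this event the sample contains a complete sweep, so $\hP$ is an irreducible birth-and-death matrix. We have $C_{j,j+1}=C_{j+1,j}+\one_{\{j<Y_n\}}$ and $C_{j+1,j}\le n/D+1\le3n/\tau$. Detailed balance for $f=\hpi/\hmu$ gives
\[
\frac{f(j+1)}{f(j)}=\frac{C_{j,j+1}}{C_{j+1,j}}\ge1+\frac\tau{3n}\one_{\{j<Y_n\}}.
\]
Thus $f\ge(1+\eta)f(0)$ on $A$, where $\eta=\min\{1,M\tau/(6n)\}$. Either $f(0)\le1-\eta/4$, or $f\ge1+\eta/2$ on $A$. In both cases $\Delta_0=\hmu(|f-1|)\ge\eta/40$.
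\end{proof}

\begin{remark}
In this example the counts of the labels $1,\ldots,M$ differ by at most $4w$. So $\|\hmu-\pi\|_1\le2|\hmu(0)-\pi(0)|+2\tau/n$, and the histogram has expected error $O(\sqrt{\tau/n})$. If $N=\tau\to\infty$ and $\tau\ll n\le\tau^2$, the histogram is consistent and the stationary vector is not, although every cell in use is visited many times. Binning discards the direction of travel. The fitted matrix then treats the sweep as a random walk, and the one unfinished sweep gives that walk a drift.
\end{remark}

\section{Algorithmic Implementation}\label{sec:alg}

Regularisation is not needed for uniqueness or for the optimal rate. If it is retained, any $\rho\le1/(n\log n)$ preserves \eqref{eq:headline}, and this choice requires no knowledge of the system. This agrees qualitatively with the insensitivity to small $\rho$ reported in the experiments of \cite{rajput}.

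Both failures in Section~\ref{sec:sharp} can be removed by setting $\rho=0$ and adding the single transition $Y_n\to Y_0$ to the counts. The row and column sums then agree, and the stationary vector is exactly the histogram of $Y_0,\ldots,Y_n$. One may therefore compute $H_t$ directly. This needs no eigenvector computation, and Lemma~\ref{lem:hist} gives it exponential false-alarm bounds for arbitrary cell masses.

\section{Conclusion}\label{sec:conc}

The stationary vector of an empirical transfer operator differs from the histogram by an endpoint effect, which is controlled by one effective resistance. The worst-case expected size of this effect is of order $N\tau/n$. The vector is therefore a minimax optimal estimator at sample sizes where the matrix itself cannot be learned. For the same reason, under the conditions of Theorem~\ref{thm:equiv}, the detector built on it is asymptotically a comparison of histograms.

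Our lower bounds concern the whole class in Assumption~\ref{ass:mix}, and an individual noisy map may behave better. We have not optimised the absolute constants or run numerical experiments. We also have not determined the exact dependence on larger values of $\rho$, or the correct logarithmic factors in Theorem~\ref{thm:main}(b). Finally, Proposition~\ref{prop:sweep} uses labels that are not Markov. It would be interesting to know whether the typical discrepancy falls to $\tau/n$, up to logarithms, when they are.

\end{document}
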